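# The oracle complexity of stationarity for a sum of convex functions with smooth weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many subgradient evaluations are needed to pass the stopping test of Kiwiel's bundle method for $h=\sum_i p_if_i$. The $f_i$ are convex and $G$-Lipschitz. The weights $p_i$ are known, nonnegative and continuously differentiable, their sum is at most one, and $\sum_i|\nabla p_i|\le L$. The dimension and the modulus of continuity of $\nabla p_i$ are unrestricted. From an initial gap $\Delta$, it takes $\Theta(\Delta G^4/(\alpha\epsilon^4))$ evaluations to reach a point having an aggregate subgradient of norm at most $\epsilon$ and linearization error at most $\alpha$. This holds when $\epsilon/G$, $\alpha/\Delta$ and $(\epsilon/G)^2\ln(\Delta/\alpha)$ are below an absolute constant and $L\alpha\le\epsilon$. The lower bound applies to randomized methods on unconstrained problems with a single term, and a deterministic method attains it. For fixed remaining data, the optimal dependence on the stopping tolerance is therefore $\epsilon_{\rm opt}^{-3}$.

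**Key words.** Nondifferentiable optimization, bundle methods, oracle complexity, lower bounds, decision-dependent probabilities.

## 1 Introduction

We study the cost of finding an approximately stationary point of the problem

$$\text{minimize}\quad h(x):=\sum_{i=1}^m p_i(x)f_i(x)\quad\text{over all}\quad x\in S. \tag{1.1}$$

Here $S\subset\mathbb R^n$ is closed and convex, each $f_i:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz, and each $p_i:\mathbb R^n\to\mathbb R_+$ is continuously differentiable. A point $x^1\in S$ is given, and

$$\sum_i p_i\le1\ \text{ and }\ \sum_i|\nabla p_i|\le L\ \text{ on } S,\qquad h(x^1)-\inf_S h\le\Delta. \tag{1.2}$$

In stochastic programming, $p_i(x)$ is the probability of a scenario and is typically given by a formula, while evaluating $f_i$ means solving a recourse problem. We therefore let a method know $S$ and the weights completely. It pays only for *oracle calls*, each of which returns the values and one subgradient of every $f_i$ at a chosen point.

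Call $x\in S$ *$(\alpha,\epsilon)$-stationary* if there are $\tilde g_i\in\partial_{\alpha_i}f_i(x)$ and $\tilde g_S\in\partial_{\alpha_S}\delta_S(x)$ such that

$$\tilde\alpha:=\sum_ip_i(x)\alpha_i+\alpha_S,\qquad \tilde g:=\sum_i[p_i(x)\tilde g_i+f_i(x)\nabla p_i(x)]+\tilde g_S \tag{1.3}$$

satisfy $\tilde\alpha\le\alpha$ and $|\tilde g|\le\epsilon$. The bundle method of Kiwiel [Kiw94], with proximal weight $u$, stops when it has such a pair with

$$\tilde\alpha+|\tilde g|^2/u\le\epsilon_{\rm opt}. \tag{1.4}$$

By [Kiw94, Remark 3.7] this happens after finitely many steps if the initial level set is bounded. The proof uses no modulus of continuity of $\nabla p_i$ and gives no estimate of the work.

We find the best possible estimate of this kind. Suppose that $\epsilon/G$, $\alpha/\Delta$ and $(\epsilon/G)^2\ln(\Delta/\alpha)$ are below an absolute constant. Then, in sufficiently high dimension, every method needs

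$$\Omega\big(\Delta G^4/(\alpha\epsilon^4)\big) \tag{1.5}$$

calls to find an $(\alpha,\epsilon)$-stationary point, even if it is randomized, $S=\mathbb R^n$ and $m=1$ (Theorem 3.4). If also $L\alpha\le\epsilon$, a deterministic method attains (1.5) for all $m$, $n$ and $S$ (Theorem 4.4). For the test (1.4), the optimal order is $\epsilon_{\rm opt}^{-3}$ as $\epsilon_{\rm opt}\downarrow0$ (Corollary 4.5).

The closest earlier results concern two other settings. For Lipschitz weakly convex functions with a given modulus, $O(\epsilon^{-4})$ calls make the gradient of the Moreau envelope smaller than $\epsilon$ [DaD19]. Li and Pan [LiP26] proved that this order is optimal for deterministic methods; see [LiW26] for randomized ones. Without a modulus, the corresponding choice $\alpha\asymp\epsilon^2$ in (1.5) gives $\epsilon^{-6}$.

For general Lipschitz functions, a randomized method finds a point with a Goldstein subgradient of radius $\alpha/G$ and norm at most $\epsilon$ in $O(\Delta G^3/(\alpha\epsilon^3))$ calls, up to a logarithm [ZLJ20]; see [KoS22, Kor26] for lower bounds in that setting. This upper bound applies to our examples and is smaller than (1.5) by the factor $G/\epsilon$. A Goldstein subgradient may average $\nabla p_i$ over nearby points, whereas (1.3) uses it at $x$ only.

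The lower bounds just cited conceal a nonconvex function in the oracle. In our model the oracle holds only convex Lipschitz functions, and the source of nonconvexity is public. We know of no earlier tight bound for this model.

Several ingredients are borrowed. Maxima of pieces that are discovered one at a time go back to [NeY83]. We hide the pieces at random as in [WoS16, CDHS20], and group them into successive blocks, as is also done in [LiP26, Kor26]. The function $\Theta$ in (2.1) was suggested by Bourgain's embedding of trees in Hilbert space [Bou86]. The main new device is a public function that prevents the multipliers of an aggregate subgradient from being spread over many pieces.

The example is built in §2 and analyzed in §3. The matching method is the subject of §4.

We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $1{:}m$ for $1,\dots,m$. The symbols $\delta_S$, $\partial_\alpha$, $\partial$ and $\varphi^\circ(x;d)$ denote the indicator of $S$, the $\alpha$-subdifferential of convex analysis, and Clarke's subdifferential and directional derivative [Cla83]. Two rules for finite convex functions will be needed [HUL93, §XI.3]. First, $\partial_\alpha(F+F')\subset\partial_\alpha F+\partial_\alpha F'$. Second, each $w\in\partial_\alpha(\max_jF_j)(y)$ is a convex combination $\sum_j\lambda_jw_j$ with

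$$w_j\in\partial_{\alpha_j}F_j(y),\qquad\sum_j\lambda_j\big[\alpha_j+\max_lF_l(y)-F_j(y)\big]\le\alpha. \tag{1.6}$$

## 2 The example

We first construct a composite function $F\circ\Phi+\psi$ on a compact convex set $X$. Only the convex function $F$ is hidden. In §3 the composite is converted to the form (1.1).

Fix integers $N,B\ge1$ with $\ln B\le N$, and let

$$\gamma=N^{-1/2},\quad M=B(N^2+1),\quad\theta=\frac1{8MN},\quad U=10^4,\quad R=\frac{6000\,UM^2}{\gamma}.$$

A large integer $D$ will be chosen in Lemma 3.3. For $v\in\mathbb R^D$, let $\hat v$ have the entries $(v_a-\theta)_+$. Put $\omega(v)=|\hat v|$, and let $\omega_a(v)$ be the norm of $\hat v$ with entry $a$ deleted. The functions $\omega$ and $\omega_a$ are convex, nondecreasing and 1-Lipschitz, and they are continuously differentiable where positive.

**The public part.** The variable $\xi=(s,z,r)$ consists of vectors $s_1,\dots,s_N$, $z$, $r_1,\dots,r_B$ in $\mathbb R^D$. Define

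$$E(s)=\gamma\sum_{t=1}^N\omega(s_t),\qquad T_b(r)=\Big[\sum_{l=b}^B\omega(r_l)^2\Big]^{1/2},\qquad \Theta(r)=\min_{b=1:B+1}\{(b-1)U+T_b(r)\}, \tag{2.1}$$

where $T_{B+1}=0$. Let

$$\psi=-E/2-\Theta,\qquad X_0=\{\xi\ge0:E(s)\le100\},\qquad X=\{\xi\in X_0:|\xi|\le R\}.$$

The inner map is $\Phi(\xi)=(s,z,r,c(s),\chi(r))$, where, for $t=1{:}N$, $b=1{:}B$ and $a=1{:}D$,

$$\begin{aligned}
c_{ta}(s)&=-s_{ta}+2\big(\hat s_{ta}-\omega_a(s_t)-\theta\big)_+,\\
\chi_{ba}(r)&=\big(\min\{\hat r_{ba},U\}-U/2-\max\{\hat r_{la'}:l\ge b,\ (l,a')\ne(b,a)\}\big)_+,\\
\chi_0(r)&=\big(U/2-\max_{l,a'}\hat r_{la'}\big)_+.
\end{aligned} \tag{2.2}$$

**The hidden part.** The argument of $F$ is a vector $y=(s,z,r,c,\chi)$ whose coordinates are all independent variables. Apart from the scalar $\chi_0$, both $\xi$ and $y$ consist of vectors in $\mathbb R^D$. The position $a\in\{1{:}D\}$ of a coordinate within its vector is called its *label*.

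Consider the triples $(b,t,i)$ with $b\in\{1{:}B\}$ and either $t,i\in\{1{:}N\}$ or $(t,i)=(N+1,1)$. Number them lexicographically by $j=1{:}M$. We say that *piece* $j=(b,t,i)$ lies in *block* $b$ and *stage* $t$.

Each piece $j$ owns a secret label $a_j$. For $t\le N$, the piece $(b,t,1)$ owns a further secret label $\sigma_{bt}$. The label $a_j$ of the last piece of block $b$ is also written $\kappa_b$. The *lock* of piece $j=(b,t,i)$ is the coordinate

$$o_j=z_{a_j}\ \text{ if }t\le N,\qquad o_j=r_{b\kappa_b}\ \text{ if }t=N+1.$$

Reading $\chi_{0\kappa_0}$ as $\chi_0$, put

$$\begin{aligned}
F_0(y)&=3E(s),\\
F_j(y)&=\tfrac18\chi_{b-1,\kappa_{b-1}}+3\gamma\sum_{l=1}^N\omega_{\sigma_{bl}}(s_l)+\gamma\sum_{l=1}^{\min\{t,N\}}c_{l\sigma_{bl}}-o_j-j(N+3)\theta,\\
W(r)&=\Big[\sum_{b=1}^B\omega_{\kappa_b}(r_b)^2\Big]^{1/2},\qquad F=\max_{j=0:M}F_j+5W.
\end{aligned} \tag{2.3}$$

The roles of these terms are as follows. The offsets $j(N+3)\theta$ make an oracle call disclose at most one new piece. Averaging many more than $N$ pieces would make the lock components of a subgradient much shorter than $\gamma$, so convexity alone cannot keep a method busy for long. The functions $c$ and $E$ prevent such averaging: at a nearly stationary point, the total multiplier of the stages $t,t+1,\dots$ of the current block cannot lie in $[0.1,0.25]$. This total must therefore jump, and the stage at the jump contributes a vector of norm $\Omega(\gamma)$.

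A bounded Lipschitz constant leaves room for $N$ stages, or about $N^2$ pieces, per block. The vectors $r_b$ pass control from one block to the next at a cost of about $U$ in the objective, and $W$ penalizes wrong guesses of the labels $\kappa_b$.

**Lemma 2.1.** (i) *At most one component of $\chi(r)$ is nonzero, and each component is 2-Lipschitz for the maximum norm.*

(ii) *The maps $\psi$, $\Phi$ and $F$ are Lipschitz with constants $2$, $6$ and $9$. The function $F$ is convex, and $F\ge0=F(0)$.*

**Proof.** (i) If $\chi_{ba}>0$, then $\hat r_{ba}>U/2$ and all other $\hat r_{la'}$ with $l\ge b$ are below $U/2$. If $\chi_0>0$, all entries of $\hat r$ are below $U/2$. These conditions exclude one another. The Lipschitz bound follows from (2.2).

(ii) The functions $E$, $\Theta$ and $W$ are 1-Lipschitz, and each $F_j$ is convex and 4-Lipschitz. For fixed $t$, at most one of the $\sqrt2$-Lipschitz functions $(\hat s_{ta}-\omega_a(s_t)-\theta)_+$ is nonzero at any point, so together they form a 2-Lipschitz map. Hence $c$ is 5-Lipschitz. Similarly $\chi$ is $\sqrt8$-Lipschitz, and $1+25+8<36$. Finally, $F\ge F_0\ge0$ and $F_j(0)\le0$ for all $j$. □

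Let $F^j$ be obtained from (2.3) by discarding the pieces after $j$ and replacing $\omega_a$ by $\omega$ wherever $a$ is a secret label owned by a discarded piece. Thus $F^j$ depends only on the secret labels of the pieces $1{:}j$. It has the properties listed for $F$ in Lemma 2.1(ii).

**Lemma 2.2.** *Suppose that every coordinate of $y$ whose label equals a secret label of one of the pieces $j{:}M$ has absolute value less than $\theta$. Then $F=F^j$ near $y$.*

**Proof.** The assumption persists near $y$, and it makes the replacement of $\omega_a$ by $\omega$ immaterial. Let $j'>j$. If $j'$ and $j$ lie in the same block, then

$$F_{j'}-F_j\le(\gamma N+2)\theta-(N+3)\theta<0.$$

If $j'$ lies in a later block $b'$, then $\kappa_{b'-1}$ is owned by one of the pieces $j{:}M$, and the same bound holds for $F_{j'}-F_0$. □

## 3 The lower bound

The main step is to show that the composite has no nearly stationary point at which the last secret label is unused.

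**Lemma 3.1.** *Let $\xi\in X$ satisfy $r_{B\kappa_B}\le2$. Let $w\in\partial_1F(\Phi(\xi))$ and $\varphi=\psi+\langle w,\Phi(\cdot)\rangle$. Then $|\zeta+\nu|\ge\gamma/20$ for all $\zeta\in\partial\varphi(\xi)$ and $\nu\in\partial\delta_X(\xi)$.*

**Proof.** Lemma 2.1 gives $|\zeta|\le56$, so we may assume $|\nu|\le57$. It suffices to find $d\ne0$ with

$$V(d):=\varphi^\circ(\xi;d)+\langle\nu,d\rangle\le-\gamma|d|/20.$$

Write $\nu=\nu_0+\beta\xi$, where $\nu_0$ is normal to $X_0$ at $\xi$, $\beta\ge0$, and $\beta=0$ unless $|\xi|=R$. Since $0\in X_0$, we have $\langle\nu_0,\xi\rangle\ge0$, and hence $\beta\le57/R$. Thus every feasible direction $d$ of $X_0$ at $\xi$ satisfies

$$\langle\nu,d\rangle\le0\ \text{ if }d\le0,\qquad\langle\nu,d\rangle\le\gamma/100\ \text{ if }\langle\xi,d\rangle\le UM^2. \tag{3.1}$$

All directions used below are feasible for $X_0$, and all function values are taken at $\xi$ or $\Phi(\xi)$.

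Put $\bar F=\max_jF_j$. By the sum rule and (1.6),

$$w=w_*+\sum_{j=0}^M\lambda_jw_j,\qquad e_j:=\alpha_j+\bar F-F_j\ge0,\qquad\sum_j\lambda_je_j\le1, \tag{3.2}$$

where $w_*$ is a 1-subgradient of $5W$ and $w_j$ is an $\alpha_j$-subgradient of $F_j$. The vector $w_*$ has only $r$-components, and it vanishes at the coordinates $r_{b\kappa_b}$. The $(z,r,c,\chi)$-components of $w_j$ are the coefficients in (2.3). Its $s$-part is an $\alpha_j$-subgradient of the $s$-term of $F_j$. The entries of this part therefore lie in $[0,3\gamma]$ and vanish at the coordinates deleted in that term.

Call the Clarke derivative of $\langle w_j,\Phi(\cdot)\rangle$ along $d$ the *share* of piece $j$. We bound $\varphi^\circ$ by adding $\psi^\circ$, the contribution of $w_*$, and the $\lambda$-average of the shares. Let $\rho_b=\hat r_{b\kappa_b}$, and call an index *minimizing* if it attains the minimum in (2.1).

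*Case 1: $W\ge1$.* Let $d$ have the entries $-\hat r_{ba}$ at the coordinates $r_{ba}$ with $a\ne\kappa_b$, and zeros elsewhere. Then $|d|=W$, and $W$ vanishes at $\xi+d$. So $w_*$ contributes at most $1-5W$. Also $\psi^\circ\le W$, and each share is at most $W/4$. Hence $V(d)\le1-15W/4\le-2|d|$.

*Case 2: $W<1$, and $T_b\ge2$ for every minimizing $b$.* Let $b_0$ be the least minimizing index. Then $T_{b_0}\le\Theta\le BU$. Let $d$ have the entry $\rho_l/\max\{T_l,2\}\in[0,1]$ at $r_{l\kappa_l}$ for $l=b_0{:}B$, and zeros elsewhere. For each minimizing $b$, the function $T_b$ is continuously differentiable near $\xi$, and

$$\langle\nabla T_b,d\rangle\ge\sum_{l\ge b}\rho_l^2/T_b^2\ge1-W^2/T_b^2\ge3/4.$$

Thus $\psi^\circ\le-3/4$. Each share is at most $1/4$ by Lemma 2.1(i), and $w_*$ contributes nothing. Since $\langle\xi,d\rangle\le B(BU+1)\le UM^2$, we get $V(d)\le-0.49$. Moreover,

$$|d|^2\le2\sum_{l=b_0}^B\frac{T_l^2-T_{l+1}^2}{T_l^2+4}\le2\ln\big(1+T_{b_0}^2/4\big)\le4\ln(BU)\le44N.$$

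Hence $V(d)\le-0.07\gamma|d|$.

*Case 3: $W<1$, and $T_b<2$ for some minimizing $b$.* Fix this $b$. If $b\ge2$, minimality gives $T_{b-1}\ge U+T_b$. Then $\omega(r_{b-1})\ge U$, and so $\rho_{b-1}>U-1$. As $\rho_B\le2$, it follows that $b\le B$. Both for $b\ge2$ and for $b=1$, (2.2) now yields

$$H:=\tfrac18\chi_{b-1,\kappa_{b-1}}\ge\tfrac18(U/2-3)>600,$$

and all other components of $\chi$ vanish.

For all $t$ and $a$, (2.2) and $s\ge0$ give

$$-\omega(s_t)-\theta\le c_{ta}\le\omega(s_t),\qquad c_{ta}+3\omega_a(s_t)\ge\hat s_{ta}+\omega_a(s_t)-3\theta\ge\omega(s_t)-3\theta. \tag{3.3}$$

Apply the last estimate to the last piece of block $b$. Its lock is below $2+\theta$, and $[3\gamma N+1+M(N+3)]\theta\le1$. Therefore

$$\bar F\ge H+E-3. \tag{3.4}$$

By (3.3), the pieces of block $b$ satisfy $F_j\le H+4E-o_j$, and all others, including $F_0$, satisfy $F_j\le4E$. Call a piece *good* if it lies in block $b$ and $o_j\le U$. Since $E\le100$, every other piece has $e_j\ge100$. By (3.2),

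$$\text{the pieces that are not good have total multiplier at most }0.01. \tag{3.5}$$

Let $\Lambda_t$ be the total multiplier of the pieces of block $b$ in the stages $t{:}N+1$. Then $\Lambda_1\ge0.99$. Three possibilities remain.

*Case 3a: $E=100$.* Take $d=(-\hat s,0,0)$, so that $0<|d|\le100/\gamma$. Each of the functions $\hat s_{ta}$, $\omega_a(s_t)$ and $\omega(s_t)$ has a strict derivative along $d$, equal to minus its value. Indeed, it is continuously differentiable near $\xi$ if it is positive, and otherwise $d$ moves none of its arguments. It follows that $\psi^\circ=E/2$ and $c_{ta}^\circ\le-c_{ta}$.

The $s$-term of every $F_j$ vanishes at $\xi+d$. Hence the $\alpha_j$-subgradient inequality, (2.3) and (3.4) bound the share of a piece of block $b$ by

$$\alpha_j+H-F_j=e_j+H-\bar F\le e_j-97.$$

By (3.3), every other share is at most $E+1=101$. Thus

$$V(d)\le50+1-0.99\cdot97+0.01\cdot101<-44\le-0.44\gamma|d|.$$

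*Case 3b: $E<100$, and $\Lambda_t\in[0.1,0.25]$ for some $t\le N$.* Put $a=\sigma_{bt}$ and let $d$ be the unit vector of the coordinate $s_{ta}$. The pieces of block $b$ contribute $\gamma\Lambda_tc_{ta}^\circ$ in total. Each of the other shares is at most $4\gamma$.

If $\hat s_{ta}<\omega_a(s_t)+\theta$, then $c_{ta}^\circ=-1$ and $\psi^\circ\le0$. Otherwise $c_{ta}^\circ\le1$ and

$$\psi^\circ=-\frac{\gamma\,\hat s_{ta}}{2\,\omega(s_t)}\le-\frac{\gamma}{2\sqrt2}<-0.35\gamma.$$

Since $\langle\xi,d\rangle\le101/\gamma\le UM^2$, (3.1) and (3.5) give

$$V(d)\le\gamma\big[\max\{-\Lambda_t,\ \Lambda_t-0.35\}+0.04+0.01\big]\le-\gamma/20.$$

*Case 3c: $E<100$, and no $\Lambda_t$ with $t\le N$ lies in $[0.1,0.25]$.* Let $t$ be the last index in $1{:}N$ with $\Lambda_t>0.25$. If $t<N$, stage $t$ has total multiplier above $0.15$. If $t=N$, the stages $N$ and $N+1$ together do. By (3.5), there is a set of at most $N+1$ good pieces with total multiplier at least $0.14$.

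Let $d$ be the 0–1 vector that marks their locks. Then $|d|\le\sqrt2/\gamma$ and $\langle\xi,d\rangle\le(N+1)U\le UM^2$. The lock terms of (2.3) contribute at most $-0.14$.

The only coordinate outside $z$ that $d$ may move is $r_{b\kappa_b}$. The vector $w_*$ vanishes there, and $\psi$ is nonincreasing in this coordinate. So is every component of $\chi$ except $\chi_{b\kappa_b}$, which vanishes near $\xi$. Hence $V(d)\le-0.13\le-0.09\gamma|d|$. □

Next we absorb $\Phi$, $\psi$ and the constraint into one smooth public function of $x=(\xi,y)$. Put

$$\epsilon_0=\gamma/500,\qquad R_1=U+7R,\qquad R_2=40R_1+3/\epsilon_0,\qquad x^1=(0,\Phi(0)),$$

$$f(x)=\max\{F(y),\ 18|x|-9R_2\}. \tag{3.6}$$

The function $f$ is convex and 18-Lipschitz, with $f\ge0=f(0)$ and $f(x^1)\le U/16$. For $|x|>R_2$ we have $f(x)=18|x|-9R_2>9|x|$, whatever the secret labels are. The radius $R_2$ does not depend on $D$.

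**Lemma 3.2.** *There is a $C^\infty$ function $g$, independent of the secret labels, with the following properties.*

(i) *It is 163-Lipschitz and constant outside a compact set, $g\ge-BU-152$, and $g(x^1)\le163$.*

(ii) *For every choice of secret labels, if $w\in\partial_{1/2}f(x)$ and $|w+\nabla g(x)|\le2\epsilon_0$, then $|x|<20R_1$ and the coordinate $r_{B\kappa_B}$ of $\xi$ exceeds $2$.*

**Proof.** Let $Y$ be the closed ball of radius $U+6R$ about the origin. Its interior contains $\Phi(X)$. Let $d_Q$ be the distance to $Q=X\times Y$, and note that $|x|\le R_1$ on $Q$.

For $\mu\in(0,1]$, let the subscript $\mu$ denote convolution with a smooth probability density supported in the ball of radius $\mu$. Define

$$g^\mu(x)=\psi_\mu(\xi)+10\big(|y-\Phi_\mu(\xi)|^2+\mu^2\big)^{1/2}+100(d_Q)_\mu(x).$$

The first two terms together are 63-Lipschitz, so $g^\mu$ is 163-Lipschitz and coercive. Also $g^\mu(x^1)\le2+10\sqrt{37}+100\le163$. Since $\psi+100d_Q\ge-BU-50$, we have $g^\mu\ge-BU-152$.

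Take $g=\vartheta\circ g^\mu$, where $\vartheta$ is smooth, $0\le\vartheta'\le1$, $\vartheta$ is the identity up to the level $1+\max_{|x|\le R_2}g^\mu(x)$, and $\vartheta$ is eventually constant. Then (i) holds for every $\mu$. We show that (ii) holds for small $\mu$.

Suppose first that $|x|\ge20R_1$. At points within distance 1 of $x$, the gradient of $d_Q$ is a unit vector along $x+v$ for some $|v|\le|x|/10$. Hence $\langle\nabla g^\mu(x),x\rangle\ge(80-63)|x|$. Also $\langle w,x\rangle\ge f(x)-1/2$. If $|x|\le R_2$ then $\nabla g(x)=\nabla g^\mu(x)$, and otherwise $f(x)\ge9|x|$. In both cases $\langle w+\nabla g(x),x\rangle\ge8|x|$, so the hypothesis of (ii) fails.

Now let $|x|<20R_1$. The second term in (3.6) is at most $-27/\epsilon_0$, so its multiplier in (1.6) is at most $\epsilon_0/54$. Thus $w$ lies within $\epsilon_0$ of $\{0\}\times\partial_1F(y)$.

Suppose (ii) fails for arbitrarily small $\mu$. There are finitely many choices of labels. For one of them, and along a sequence $\mu\downarrow0$, we obtain bounded points $x^\mu=(\xi^\mu,y^\mu)$ and vectors $w^\mu\in\partial_1F(y^\mu)$ such that $r_{B\kappa_B}\le2$ at $\xi^\mu$ and

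$$|(0,w^\mu)+\nabla g^\mu(x^\mu)|\le3\epsilon_0. \tag{3.7}$$

Set

$$e^\mu=\frac{y^\mu-\Phi_\mu(\xi^\mu)}{(|y^\mu-\Phi_\mu(\xi^\mu)|^2+\mu^2)^{1/2}},\qquad\nu^\mu=100\nabla(d_Q)_\mu(x^\mu).$$

Pass to a subsequence along which $x^\mu,w^\mu,e^\mu,\nu^\mu$ converge to $x,w,e,\nu=(\nu_\xi,\nu_y)$. Then $w\in\partial_1F(y)$. Limits of gradients of mollifications of a Lipschitz function are Clarke subgradients, because the subdifferential is convex-valued and upper semicontinuous. In particular $\nu\in100\,\partial d_Q(x)$. By (3.7), $|\nu|\le9+63+1<100$. Hence $x\in Q$, and $\nu$ is normal to $Q$ at $x$.

The $y$-part of (3.7) gives $|w+10e+\nu_y|\le3\epsilon_0$. If $y\ne\Phi(\xi)$, then $e$ is the unit vector along $y-\Phi(\xi)$ and $\langle\nu_y,e\rangle\ge0$. This would give $\langle w+10e+\nu_y,e\rangle\ge1$, which is impossible. Therefore $y=\Phi(\xi)$, $\nu_y=0$ and $|w+10e|\le3\epsilon_0$.

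With $\varphi=\psi+\langle w,\Phi(\cdot)\rangle$, the $\xi$-part of $\nabla g^\mu(x^\mu)$ equals

$$\nabla\varphi_\mu(\xi^\mu)-\Phi_\mu'(\xi^\mu)^T(w+10e^\mu)+\nu^\mu_\xi.$$

A cluster point $\zeta\in\partial\varphi(\xi)$ of the first term thus satisfies $|\zeta+\nu_\xi|\le3\epsilon_0+18\epsilon_0<\gamma/20$. This contradicts Lemma 3.1. □

Let the oracle for $f$ return the value and the subgradient of least norm. Say that a label is *visible* at $x$ if $|x|\le R_2$ and some coordinate of $x$ with that label has absolute value at least $\theta$.

**Lemma 3.3.** *Let $D=\lceil200M^2R_2^2/\theta^2\rceil$, and draw the secret labels independently and uniformly from $\{1{:}D\}$. If a possibly randomized method makes at most $M-1$ calls, then $\kappa_B$ is visible at its output with probability at most $1/100$.*

**Proof.** Fix the random choices of the method. We may assume that it queries $q^1,\dots,q^{M-1}$ and outputs $q^M$. Consider a simulated run in which call $j$ is answered with $F^j$ in place of $F$ in (3.6). In this run, $q^j$ is independent of the secret labels of the pieces $j{:}M$.

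There are at most $2M$ secret labels, and at most $R_2^2/\theta^2$ labels are visible at any point. So, with probability at least $1-2M^2R_2^2/(\theta^2D)\ge0.99$, for every $j$ no secret label of the pieces $j{:}M$ is visible at $q^j$.

On this event all simulated answers are true answers. This follows from Lemma 2.2 if $|q^j|\le R_2$, and from (3.6) otherwise. By induction the true run coincides with the simulated one. The label $\kappa_B$, which is owned by piece $M$, is then not visible at $q^M$. □

We can now prove the lower bound.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ with the following property. Let $G,\Delta,L,\alpha,\epsilon>0$ satisfy*

$$\epsilon\le c_0G,\qquad\alpha\le c_0\Delta,\qquad\ln(\Delta/\alpha)\le c_0G^2/\epsilon^2. \tag{3.8}$$

*Then there is a finite family of problems* (1.1)–(1.2) *with $m=1$ and $S=\mathbb R^n$, together with their oracles, such that:*

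(i) *The problems have the same $C^\infty$ weight and the same starting point, each $h$ is $G$-Lipschitz, and $n$ is polynomial in $G/\epsilon$ and $\Delta/\alpha$.*

(ii) *For every possibly randomized method making at most $c_0\Delta G^4/(\alpha\epsilon^4)$ calls, there is a problem in the family on which, with probability at least $0.99$, its output is farther than $\alpha/G$ from all $(\alpha,\epsilon)$-stationary points.*

*The same holds with $m=2$ and $p_1+p_2=1$.*

**Proof.** Take $N=\lfloor10^{-10}G^2/\epsilon^2\rfloor$ and $B=\lfloor\Delta/(8U\alpha)\rfloor$. If $c_0$ is small enough, (3.8) gives $N,B\ge1$, $\ln B\le N$ and

$$M-1\ge BN^2\ge c_0\Delta G^4/(\alpha\epsilon^4).$$

Choose $D$ as in Lemma 3.3 and $g$ as in Lemma 3.2. The dimension is $O((N+B)D)$, which is polynomial in $N$ and $B$. For a large constant $C$, the same for all secret labels, put

$$p_1=\tfrac12+g/C,\qquad f_1=2f+C.$$

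Then $1/4\le p_1\le1$, and $|\nabla p_1|$ is as small as we wish. Moreover,

$$h-C/2=f+g+2fg/C=2p_1f+g\ge g.$$

Since $g$ is bounded and $\nabla g$ has compact support, $fg$ is Lipschitz. So for large $C$ the function $h$ is 200-Lipschitz, and $h(x^1)-\inf h\le2BU$ by Lemma 3.2(i).

Let $x$ be $(1/4,\epsilon_0)$-stationary. In (1.3) we have $\alpha_1\le1$, so $\tilde g_1=2w$ with $w\in\partial_{1/2}f(x)$. Also

$$\tilde g=w+\nabla g(x)+\frac2C\big[g(x)w+f(x)\nabla g(x)\big].$$

The bracket is uniformly bounded, so $|w+\nabla g(x)|\le2\epsilon_0$ when $C$ is large. By Lemma 3.2(ii), $\kappa_B$ is visible at every point within distance 1 of $x$. Lemma 3.3 shows that a method with at most $M-1$ calls outputs such a point with probability at most $1/100$, on average over the secret labels. The same bound then holds for some choice of them.

For $m=2$, take $f_1=f$, $f_2=f+C$, $p_2=\frac12+g/C$ and $p_1=1-p_2$. Then $h=f+g+C/2$. At a $(1/4,\epsilon_0)$-stationary point, $\tilde g=w+\nabla g(x)$ with $w=p_1\tilde g_1+p_2\tilde g_2\in\partial_{1/4}f(x)$, and the same argument applies.

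Finally, let $\ell=800\alpha/G$, and replace $f_i(x)$, $p_i(x)$ and $x^1$ by $4\alpha f_i(x/\ell)$, $p_i(x/\ell)$ and $\ell x^1$. The costs and $h$ become $G$-Lipschitz, and the gap is at most $8\alpha BU\le\Delta$. The bound $L$ holds for large $C$. Since $200\epsilon/G\le\epsilon_0$, each $(\alpha,\epsilon)$-stationary point of the new problem is $\ell$ times a $(1/4,\epsilon_0)$-stationary point of the old one. As $\ell\ge\alpha/G$, (ii) follows. □

**Remark 3.5.** A convex combination of subgradients of $f_i$ taken within distance $\alpha/(2G)$ of $x$ belongs to $\partial_\alpha f_i(x)$. Hence Theorem 3.4 also covers the test that uses Goldstein subgradients of this radius for the costs and current gradients for the weights. The factor $G/\epsilon$ over [ZLJ20] is thus due to not averaging the weight term.

**Remark 3.6.** In these examples the weights are as close to constants as one likes, but only because $C$ is large. The term $\sum_if_i\nabla p_i$ has norm $O(G)$ and varies rapidly. Neither its modulus of continuity nor the size of the costs is bounded in (1.2), and the upper bound below depends on neither.

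## 4 A method that attains the bound

We return to arbitrary $m$ and $S$ in (1.1)–(1.2), with $\alpha>0$ and $0<\epsilon\le G$. The method gives the weights and the costs separate copies of the variable, and alternately decreases

$$\Psi(x,z)=\sum_ip_i(x)f_i(z)+\frac{|z-x|^2}{2\tau}$$

in $z$ and in $x$. The first task is convex, and the second needs no oracle calls. Splitting by a quadratic penalty is a familiar device (see, e.g., [ZhA20]), as is counting the calls of two oracles separately [Lan16]. Step 1 below is weighted dual averaging [Nes09, Bac15].

**Algorithm 4.1.**

**Step 0** (*Parameters*). Set $\tau=\min\{\alpha,\epsilon/L\}/(6G^2)$, $J=\lceil2048G^2/\epsilon^2\rceil$ and $k=1$.

**Step 1** (*Cost step*). Set $y^1=x^k$. For $j=1{:}J$, call the oracle at $y^j$ to get $g_i^j\in\partial f_i(y^j)$, $i=1{:}m$, and put

$$\tilde g_i^j=\frac2{j(j+1)}\sum_{l=1}^jl\,g_i^l,\qquad y^{j+1}=P_S\Big(x^k-\tau\sum_ip_i(x^k)\tilde g_i^j\Big),$$

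where $P_S$ is the projection onto $S$. Let $z^k$ minimize $\Psi(x^k,\cdot)$ over $\{y^1,\dots,y^J\}$.

**Step 2** (*Weight step*). With $\phi_k=\Psi(\cdot,z^k)+|\cdot-x^k|^2/(2\tau)$, find $x^{k+1}\in S$ and $\nu^k\in\partial\delta_S(x^{k+1})$ such that

$$\phi_k(x^{k+1})\le\phi_k(x^k),\qquad|\nabla\phi_k(x^{k+1})+\nu^k|\le\epsilon/8.$$

**Step 3** (*Test*). If $|x^{k+1}-x^k|\le\tau\epsilon/8$, output $x^{k+1}$. Otherwise repeat from Step 1 with $k+1$ in place of $k$.

Step 2 is well defined, since $\phi_k$ is continuously differentiable and coercive on $S$, and any minimizer qualifies. Global minimization is not required. Only the values $f_i(z^k)$ enter this step, and they are already known. In Step 1, nonexpansiveness of $P_S$ gives

$$|y^j-x^k|\le\tau G,\qquad j=1{:}J+1. \tag{4.1}$$

**Lemma 4.2.** *Step 1 yields $\Psi(x^k,z^k)\le\min_S\Psi(x^k,\cdot)+\tau\epsilon^2/256$ and $|z^k-y^{J+1}|\le\tau\epsilon/8$.*

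**Proof.** Let $\Psi_j\le\Psi(x^k,\cdot)$ be obtained by replacing every $f_i$ by its linearization at $y^j$. Put $A_j=j(j+1)/2$ and $\eta_j=\min_S\sum_{l\le j}l\Psi_l$, with $\eta_0=0$. This minimum is attained at $y^{j+1}$. By (4.1), $|\nabla\Psi_j(y^j)|\le2G$. Strong convexity therefore gives

$$\eta_j\ge\eta_{j-1}+j\Psi(x^k,y^j)+\min_{t\ge0}\Big\{\frac{A_jt^2}{2\tau}-2jGt\Big\}\ge\eta_{j-1}+j\Psi(x^k,z^k)-4\tau G^2.$$

Summing over $j$, we get

$$\Psi(x^k,z^k)-\eta_J/A_J\le8\tau G^2/(J+1)\le\tau\epsilon^2/256.$$

On the other hand, $\Psi(x^k,z)\ge\eta_J/A_J+|z-y^{J+1}|^2/(2\tau)$ for all $z\in S$. Both claims follow. □

**Lemma 4.3.** *The output of Algorithm 4.1 is $(\alpha,\epsilon)$-stationary.*

**Proof.** Write $x=x^k$, $x^+=x^{k+1}$, $z=z^k$, $\bar z=y^{J+1}$ and $\tilde g_i=\tilde g_i^J$. The vector

$$\bar\nu=(x-\bar z)/\tau-\sum_ip_i(x)\tilde g_i$$

is normal to $S$ at $\bar z$, and $|\bar\nu|\le G$ because $x\in S$. Take $\tilde g_S=\bar\nu+\nu^k$.

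By (4.1) and Step 3, all $y^j$ lie within $2\tau G$ of $x^+$. Hence (1.3) applies at $x^+$ with $\alpha_i=4\tau G^2$ and $\alpha_S=2\tau G^2$, and $\tilde\alpha\le6\tau G^2\le\alpha$. Furthermore,

$$\begin{aligned}
\tilde g={}&\nabla\phi_k(x^+)+\nu^k+\frac{z-\bar z+2(x-x^+)}{\tau}\\
&+\sum_i[p_i(x^+)-p_i(x)]\tilde g_i+\sum_i[f_i(x^+)-f_i(z)]\nabla p_i(x^+).
\end{aligned}$$

By Steps 2–3 and Lemma 4.2, the first line has norm at most $\epsilon/2$. The second has norm at most $3L\tau G^2\le\epsilon/2$. □

**Theorem 4.4.** *For every problem* (1.1)–(1.2)*, every $\alpha>0$ and every $\epsilon\in(0,G]$, Algorithm 4.1 finds an $(\alpha,\epsilon)$-stationary point in*

$$O\Big(\Big[1+\frac\Delta\alpha+\frac{L\Delta}\epsilon\Big]\frac{G^4}{\epsilon^4}\Big)$$

*oracle calls, all made in $S$. The implied constant is absolute.*

**Proof.** Let $h_\tau(x)=\min_S\Psi(x,\cdot)$. Then $h-\tau G^2/2\le h_\tau\le h$ on $S$. At an iteration that does not stop, Step 2 and Lemma 4.2 give

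$$h_\tau(x^{k+1})\le\Psi(x^{k+1},z^k)\le\Psi(x^k,z^k)-\frac{\tau\epsilon^2}{128}\le h_\tau(x^k)-\frac{\tau\epsilon^2}{256}.$$

There are thus at most $1+256(\Delta/\tau+G^2/2)/\epsilon^2$ iterations, with $J$ calls each. Substitute the values of $\tau$ and $J$, and apply Lemma 4.3. □

Under (3.8) and $L\alpha\le\epsilon$, Theorems 3.4 and 4.4 agree up to an absolute factor.

**Corollary 4.5.** *Fix $G,\Delta,L,u>0$, and consider the problems* (1.1)–(1.2) *in all dimensions. For all sufficiently small $\epsilon_{\rm opt}$, the least worst-case number of calls needed to find a point at which some pair* (1.3) *satisfies* (1.4) *is*

$$\Theta\Big(\frac{\Delta G^4}{u^2\,\epsilon_{\rm opt}^3}\Big).$$

*This holds both for deterministic methods and for randomized methods that succeed with probability at least $1/2$.*

**Proof.** A point passing (1.4) is $(\epsilon_{\rm opt},\sqrt{u\epsilon_{\rm opt}})$-stationary. Conversely, every $(\epsilon_{\rm opt}/2,\sqrt{u\epsilon_{\rm opt}/2})$-stationary point passes it. For small $\epsilon_{\rm opt}$, both pairs of tolerances satisfy (3.8) and $L\alpha\le\epsilon$. □

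**Remark 4.6.** With $u=u_{\max}$, the lower bound applies to the method of [Kiw94] for any bundle size, line search and updating rule that keeps $u^k\le u_{\max}$. The upper bound counts only evaluations of the costs; the work in Step 2 does depend on the modulus of continuity of $\nabla p_i$. We have not determined the optimal order when $L\alpha>\epsilon$, or when $\Delta/\alpha$ exceeds the exponential limit in (3.8).

## References

[Bac15] F. Bach, *Duality between subgradient and conditional gradient methods*, SIAM J. Optim. **25** (2015) 115–129.

[Bou86] J. Bourgain, *The metrical interpretation of superreflexivity in Banach spaces*, Israel J. Math. **56** (1986) 222–230.

[CDHS20] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Programming **184** (2020) 71–120.

[Cla83] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

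[DaD19] D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim. **29** (2019) 207–239.

[HUL93] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms*, Springer-Verlag, Berlin, 1993.

[Kiw94] K. C. Kiwiel, *A bundle method for minimizing a sum of convex functions with smooth weights*, WP-94-13, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1994.

[Kor26] G. Kornowski, *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780, 2026.

[KoS22] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res. **23** (2022); arXiv:2104.06763.

[Lan16] G. Lan, *Gradient sliding for composite optimization*, Math. Programming **159** (2016) 201–235.

[LiP26] J. Li and S. Pan, *Optimal oracle complexity for weakly convex optimization*, arXiv:2608.03246, 2026.

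[LiW26] K. Liu and Q. Wu, *Large initial gaps in weakly convex optimization*, arXiv:2612.06342, 2026.

[Nes09] Yu. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Programming **120** (2009) 221–259.

[NeY83] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester, 1983.

[WoS16] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.

[ZhA20] P. Zheng and A. Aravkin, *Relax-and-split method for nonconvex inverse problems*, Inverse Problems **36** (2020) 095013.

[ZLJ20] J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie and S. Sra, *Complexity of finding stationary points of nonsmooth nonconvex functions*, arXiv:2002.04130, 2020.
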